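\documentclass[a4paper,12pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Load balancing with minimal setup cost and vanishing backlog under random setup times and delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a fluid model in which dispatchers route tasks to server pools, and each task incurs a setup time that depends on its type and its pool. For exponential setup times and instantaneous feedback, Paganini and Goldsztajn gave a decentralized rule that eliminates waiting by withholding some capacity, which in general makes the setup cost suboptimal. We give a decentralized rule under which the cost tends to its exact minimum and all backlogs tend to zero. The result holds from any initial backlog, for any compatibility graph with strictly feasible demand, any setup distributions with finite second moments, and known constant feedback delays. The gains must satisfy explicit bounds that involve the size of the network and the delays, but not the demands or capacities. Convergence is exponential if the setup times have exponential moments and the optimal multipliers are unique. We also prove that the myopic soft-min rule converges globally in the same model when its gain times the largest root mean square loop delay is below $1/4$. This constant cannot be raised beyond $\pi/2$.

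\medskip
\noindent\textit{Key words:} load balancing, setup delays, delayed feedback, proximal optimization, global convergence.
\end{abstract}

\section{Introduction}\label{sec.intro}

A task sent to a remote server pool often cannot start until it has crossed the network and its data have been fetched. These \emph{setup times} differ across task types and pools. A load balancer should therefore keep as few tasks in setup as the pool capacities allow, and should not leave tasks waiting for a server once their setup ends. The two aims are hard to meet together. The cheapest allocation runs the well-placed pools at full capacity, and a pool loaded to capacity cannot work off a backlog.

Paganini and Goldsztajn \cite{pg} posed this problem for dispatchers that do not communicate with each other, and studied two rules in a fluid model. Their \emph{myopic} rule favors the pools with the smallest sum of setup and waiting time. It converges if the setup delay is left out of the queue dynamics \cite[Theorem 4]{pg}, but waiting persists in its equilibrium. Their \emph{proximal} rule uses virtual queues drained at rates $\tilde c_j$ strictly below the capacities $c_j$. For exponential setup times it converges to an equilibrium without waiting, which is optimal for the reduced capacities \cite[Theorem 6]{pg}. The reduction generally raises the cost, and without it a backlog can last forever.

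Our main result, Theorem \ref{thm.main}, removes this tradeoff by means of a different proximal rule. It improves on \cite[Theorem 6]{pg} in the following respects.
\begin{itemize}
\item For every strictly feasible demand, the setup cost tends to the minimum for the \emph{true} capacities, and the backlogs tend to zero. No parameter is tuned to the load.
\item Setup times may have any distributions with finite second moments, which includes pure delays. Each type may be restricted to a subset of the pools.
\item No instantaneous signaling is needed. A pool learns of a task only when its setup ends, and reports reach the dispatchers after known, constant, heterogeneous delays.
\item Convergence is exponential when the setup times have exponential moments and the optimal multipliers are unique. Uniqueness holds for almost every demand.
\end{itemize}
In exchange, the gains must obey explicit upper bounds that depend on the delays and the size of the network. Remark \ref{rem.limits} records two further qualifications. Our second result, Theorem \ref{thm.myopic}, extends \cite[Theorem 4]{pg} to the model with delays, under a gain condition that does not depend on the network and is best possible up to a constant factor.

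The closest work on load balancing with delays is that of Balseiro et al., who prove local stability \cite{dgd} and later global guarantees \cite{dlb} for gradient-descent routing with fixed network latencies. They assume that the service rate is strictly increasing in the workload, and they price each pool by a function of its workload. Here the service rate saturates, and every fully loaded pool must end with exactly $c_j$ tasks whatever its price, so the price needs its own dynamics. Oscillations of soft-min routing under delay are studied in \cite{prw,abe}, through local analysis of symmetric infinite-server systems.

Our rule combines known ingredients with one additional term. Proximal routing comes from \cite{gp,pg}. A price that integrates both excess rate and backlog is the idea of the REM congestion controller \cite{rem}. Its delay-free stability was proved in \cite{pag} with a Lyapunov function made of the dual function and the squared backlog. Controlling a proximal primal-dual method by twice a Moreau envelope minus a Lagrangian term, together with a dual error bound, follows Zhang and Luo \cite{zl}. The difficulty specific to setup delays is that rerouting changes the number of tasks in setup, and so can create backlog even when the total rate sent to a pool stays fixed. We add a link-dependent correction to the price that cancels the leading part of this effect.

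Section \ref{sec.model} describes the model. Section \ref{sec.myopic} treats the myopic rule, and Section \ref{sec.prox} presents the new rule and its analysis. Section \ref{sec.example} gives an example and Section \ref{sec.concl} concludes. Two proofs are in the appendices.

\section{Fluid model with general setup times}\label{sec.model}

Tasks of type $i=1,\dots,m$ arrive at rate $r_i>0$. Pool $j=1,\dots,n$ has $c_j>0$ servers of unit speed. Type $i$ may use pool $j$ if $(i,j)$ belongs to a set $\cE$ of \emph{links}, and sums over $i$ or $j$ are restricted to links. Every type and every pool has a link, and $k$ denotes the largest number of links at a pool. The routing rates $x(t)$ lie in
\[
\Delta_r=\Big\{x\in\R_+^{\cE}:\ \sum_j x_{ij}=r_i\ \ \forall i\Big\}.
\]

A task sent over link $(i,j)$ has a setup time $S_{ij}\ge0$ with mean $\tau_{ij}$ and finite second moment. Reports from pool $j$ reach dispatcher $i$ after a constant delay $d_{ij}\geq 0$. We write $|\cdot|$ for the Euclidean norm, and
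\[
(Ax)_j=\sum_i x_{ij},\qquad (Tx)_j=\sum_i\tau_{ij}x_{ij}.
\]
The arrival rate $a_j$ at pool $j$, its population $q_j$ and its \emph{backlog} $w_j$ satisfy
\begin{equation}\label{eq.queue}
a_j(t)=\sum_i\E\,x_{ij}(t-S_{ij}),\qquad \dot q_j=a_j-\min(q_j,c_j),\qquad w_j=[q_j-c_j]^+ .
\end{equation}
The number of tasks in setup for pool $j$ is
\begin{equation}\label{eq.setup}
z_j(t)=\sum_i\int_0^\infty \Pb(S_{ij}>u)\,x_{ij}(t-u)\,du,\qquad\text{so that}\quad \dot z=Ax-a .
\end{equation}
Constant setup times give the delay-differential model of \cite[Remark 1]{pg}, and exponential ones give the setup queues of \cite[Section 4]{pg}.

An initial condition consists of $q(0)\ge0$, the initial state of the controller, a bounded measurable nonnegative history of $x$ on $(-\infty,0)$, and continuous histories of the reported signals on $[-\max d_{ij},0]$. Both closed loops below depend on the past of their state in a globally Lipschitz way in the supremum norm, so Picard iteration gives a unique solution for all $t\geq0$. In the convergence proofs we move the time origin forward by $\max d_{ij}$. The pool equations then hold on $[-\max d_{ij},\infty)$, and $x$ is locally Lipschitz on $[0,\infty)$. Statements about derivatives hold almost everywhere. The letter $C$ denotes finite constants that may depend on the solution but not on time.

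In an equilibrium we have $Ax\le c$, and the total population is $\sum_ir_i+\ip{\tau}{x}+\sum_jw_j$. It is smallest when $w=0$ and $x$ solves
\begin{equation}\label{eq.lp}
J^*=\min_{x\in\cF(c)}\ip{\tau}{x},\qquad \cF(c)=\{x\in\Delta_r:\ Ax\le c\}.
\end{equation}
Let $\cX^*$ be the set of minimizers. An \emph{optimal multiplier} is a Lagrange multiplier $\pi^*\in\R^n_+$ of the constraints $Ax\le c$. The demand is \emph{strictly feasible} if some $x^\circ\in\Delta_r$ satisfies $(Ax^\circ)_j<c_j$ for all $j$. For a set $I$ of types, $N(I)$ denotes the set of pools linked to $I$.

\begin{proposition}\label{prop.feas}
\begin{enumerate}
\item[(a)] The demand is strictly feasible if and only if $\sum_{i\in I}r_i<\sum_{j\in N(I)}c_j$ for every nonempty $I$. If this fails, there are initial conditions from which no routing policy achieves $w(t)\to0$.
\item[(b)] Suppose that the demand is strictly feasible, and that no nonempty set of types has total rate equal to the total capacity of a set of pools. Then the optimal multiplier is unique.
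\end{enumerate}
\end{proposition}

\begin{proof}
The equivalence in (a) is the max-flow min-cut theorem, applied to capacities $(1-\eta)c$ with $\eta>0$ small. If the inequality fails for $I$, then $\sum_{j\in N(I)}(q_j+z_j)$ is nondecreasing under every policy. Since $z$ has a bound independent of $q(0)$ and of the policy, a large enough initial backlog never clears.

For (b), fix $x^*\in\cX^*$ and consider the graph of links with $x^*_{ij}>0$. By hypothesis, each component contains a pool that is not fully loaded, whose multiplier must be zero. Complementary slackness gives $\tau_{ij}+\pi^*_j=\tau_{il}+\pi^*_l$ whenever $x^*_{ij},x^*_{il}>0$, which determines the remaining multipliers.
\end{proof}

When all links are present, as in \cite{pg}, strict feasibility means $\sum_ir_i<\sum_jc_j$.

\section{Myopic balancing with delays}\label{sec.myopic}

Let $\mu_j=w_j/c_j$ be the waiting time at pool $j$. For $\epsilon,\alpha>0$, consider the rule
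\begin{equation}\label{eq.myopic}
x_{ij}(t)=r_i\,\frac{e^{-[\tau_{ij}+\alpha\mu_j(t-d_{ij})]/\epsilon}}{\sum_l e^{-[\tau_{il}+\alpha\mu_l(t-d_{il})]/\epsilon}} .
\end{equation}
The rule of \cite{pg} has $\alpha=1$ and $d_{ij}=0$. We call $\sigma=\alpha/\epsilon$ the \emph{gain}.

As in \cite{pg}, the equilibrium is described by a regularized version of \eqref{eq.lp}. Let $x^\epsilon$ be the unique minimizer over $\cF(c)$ of $\ip{\tau}{x}+\epsilon\sum_{i,j}x_{ij}\log(x_{ij}/r_i)$. The dual function of this problem is
\[
D(\pi)=-\epsilon\sum_ir_i\log\sum_je^{-(\tau_{ij}+\pi_j)/\epsilon}-\ip{c}{\pi},\qquad \pi\in\R_+^n .
\]
A soft minimum is at most any weighted average, so strict feasibility gives
\begin{equation}\label{eq.coercive}
D(\pi)\le\ip{\tau}{x^\circ}-\ip{c-Ax^\circ}{\pi}.
\end{equation}
Hence $D$ has a maximizer $\pi^\epsilon$. It is unique: $x^\epsilon$ fixes the differences of its entries on each connected component of $\cE$, and each component has a pool with spare capacity, where $\pi^\epsilon_j=0$.

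\begin{theorem}\label{thm.myopic}
Suppose that the demand is strictly feasible and
\begin{equation}\label{eq.quarter}
\sigma\max_{(i,j)\in\cE}\sqrt{\E(S_{ij}+d_{ij})^2}<\frac14 .
\end{equation}
Then every solution of \eqref{eq.queue} and \eqref{eq.myopic} satisfies $x(t)\to x^\epsilon$ and $q_j(t)\to(Ax^\epsilon)_j+c_j\pi_j^\epsilon/\alpha$ for all $j$.
\end{theorem}

The proof is in Appendix \ref{app.myopic}. It does not use that the offsets $\tau_{ij}$ in \eqref{eq.myopic} are the means of the $S_{ij}$, so taking $S_{ij}=d_{ij}=0$ recovers \cite[Theorem 4]{pg}. The next result shows that the constant in \eqref{eq.quarter} cannot exceed $\pi/2$.

\begin{proposition}\label{prop.osc}
If $\sigma\tau_0>\pi/2$, there is a strictly feasible system with one type, two pools, constant setup times $\tau_0$ and no feedback delay, in which \eqref{eq.myopic} has a solution with nonconstant periodic rates.
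\end{proposition}

\begin{proof}
Take $c_1=1$ and $c_2=2r$, with the demand $r$ so large that $\sigma\tau_0(1-1/r)>\pi/2$ and $\mu^*:=\sigma^{-1}\log(r-1)>\tau_0$. If pool 2 starts without backlog, it never has one. While $\mu_1>0$, the deviation $u=\mu_1-\mu^*$ obeys
\[
\dot u(t)=g(u(t-\tau_0)),\qquad g(u)=\frac{r}{1+(r-1)e^{\sigma u}}-1 .
\]
The function $g$ is smooth and bounded, $ug(u)<0$ for $u\ne0$, and $\tau_0g'(0)<-\pi/2$. By a theorem of Nussbaum \cite{nus}, these conditions imply that the equation has a nonconstant periodic solution. If this solution attains its minimum at $t$, then $u(t-\tau_0)=0$. Since $g>-1$, the minimum exceeds $-\tau_0$. Thus $\mu_1=\mu^*+u$ stays positive, and the solution is one of the original system.
\end{proof}

A convergence guarantee for the myopic rule therefore requires $\alpha$ to be small when $\epsilon$ is small. The equilibrium waiting times $\pi^\epsilon_j/\alpha$ are then large at the pools whose capacity constraints matter. The next section separates the price of a pool from its waiting time.

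\section{Proximal balancing with backlog feedback}\label{sec.prox}

We first make precise the tradeoff in \cite[Theorem 6]{pg}. Every $x\in\Delta_r$ satisfies $\ip{\tau}{x}+\ip{\pi^*}{Ax-c}\ge J^*$. Rates that respect reduced capacities $\tilde c<c$ thus cost at least $J^*+\ip{\pi^*}{c-\tilde c}$, which exceeds $J^*$ unless $\pi^*=0$. Taking $\tilde c=c$ does not help, because that controller never observes $q$. If it starts at its equilibrium, any backlog at a fully loaded pool stays constant.

\subsection{Routing rule}

Pool $j$ keeps a virtual queue $\nu_j$ and reports the pair $(\nu_j,w_j)$. Dispatcher $i$ keeps a running average $y_{ij}$ of each of its rates. With positive constants $\beta,\kappa,\lambda,\gamma$, the rule is
\begin{subequations}\label{eq.rule}
\begin{align}
\dot\nu_j&=\big[a_j-c_j+\lambda w_j\big]^+_{\nu_j},\qquad \nu_j(0)\ge w_j(0),\label{eq.nu}\\
p_{ij}(t)&=\kappa\big[\nu_j(t-d_{ij})+\lambda(d_{ij}-\tau_{ij})\,w_j(t-d_{ij})\big],\label{eq.price}\\
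x&=\operatorname*{argmin}_{x'\in\Delta_r}\Big\{\ip{\beta\tau+p}{x'}+\tfrac12|x'-y|^2\Big\}=\Pi_{\Delta_r}(y-\beta\tau-p),\label{eq.x}\\
\dot y&=\gamma(x-y).\label{eq.y}
\end{align}
\end{subequations}
Here $\Pi$ is the Euclidean projection. The symbol $[b]^+_{\nu}$ means $b$ if $\nu>0$ and $\max(b,0)$ if $\nu=0$, so $\nu_j$ is an integral reflected at zero.

The minimization \eqref{eq.x} splits into one simplex projection per dispatcher. A dispatcher needs only its own arrival rate, the mean setup times and feedback delays of its links, and the reports it receives. In \eqref{eq.price}, the term $\lambda d_{ij}w_j$ extrapolates the virtual queue over the age of the report. The term $-\lambda\tau_{ij}w_j$ lowers the weight of setup time at a backlogged pool, where the task would have had to wait anyway.

Let $h>0$ satisfy
\begin{equation}\label{eq.h}
\tau_{ij}\le h,\qquad d_{ij}\le h,\qquad \E S_{ij}^2\le2h^2\qquad\forall(i,j)\in\cE .
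\end{equation}
For constant or exponential setup times, the third inequality follows from the first.

\begin{theorem}\label{thm.main}
Suppose that the demand is strictly feasible, $\beta>0$, and
\begin{equation}\label{eq.gains}
0<\kappa\le\frac1{8kh},\qquad 0<\lambda\le\frac{\kappa}{4n},\qquad 0<\gamma\le\frac{\kappa}{16n^2}.
\end{equation}
Then every solution of \eqref{eq.queue} and \eqref{eq.rule} has the following properties.
\begin{enumerate}
\item[(a)] The virtual queues are bounded, and as $t\to\infty$,
\[
w(t)\to0,\qquad \operatorname{dist}(x(t),\cX^*)\to0,\qquad q(t)-Ax(t)\to0,\qquad \sum_jz_j(t)\to J^* .
\]
\item[(b)] Suppose also that $\E e^{\eta S_{ij}}<\infty$ for some $\eta>0$ and all links, and that the optimal multiplier $\pi^*$ is unique. Then there is $x^*\in\cX^*$ such that $(x,q,z,w,\nu)$ converges exponentially fast to $(x^*,Ax^*,Tx^*,0,\beta\pi^*/\kappa)$.
\end{enumerate}
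\end{theorem}

By Proposition \ref{prop.feas}(a), no policy achieves (a) from all initial conditions for a larger set of demands.

\begin{remark}\label{rem.limits}
The limit in \cite[Theorem 6]{pg} has $q_j<c_j$, so there the backlog vanishes in finite time. At the exact optimum, every pool with $\pi_j^*>0$ is fully loaded, and we claim only that $w\to0$. Also, we obtain convergence of $x$ to a single point when $\cX^*$ is a singleton or (b) applies. In the remaining cases we prove convergence to the set $\cX^*$.
\end{remark}

The rest of this section proves (a); part (b) is proved in Appendix \ref{app.exp}. We fix a solution and assume the hypotheses of the theorem. Note that $x$, $y$, $a$ and $z$ are bounded.

\subsection{Virtual queues and delay errors}

On any interval where $w_j>0$ we have $\dot\nu_j\ge a_j-c_j=\dot w_j$. Since $\nu_j\geq0$ and $\nu_j(0)\ge w_j(0)$, it follows that $\nu_j\ge w_j$ at all times. Define
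\[
v=\dot\nu-\lambda w .
\]
Where $\nu_j>0$ we have $v_j=a_j-c_j$. Almost everywhere on $\{\nu_j=0\}$ we have $w_j=\dot\nu_j=0$, hence $v_j=0$ and $a_j\le c_j$. Also, $\dot w_j=v_j$ where $w_j>0$, and $\dot w_j=0$ almost everywhere else. Therefore $v$ is bounded and
\begin{subequations}\label{eq.facts}
\begin{gather}
a_j\le c_j+v_j,\quad\text{with equality if }\nu_j>0,\label{eq.cs}\\
|\dot w_j|\le|v_j|,\qquad \ip{v}{a-c}=|v|^2,\qquad \ip{\dot w}{a-c}=|\dot w|^2,\\
\ip{w}{a-c}=\ip{w}{v}=\ip{w}{\dot w}.
\end{gather}
\end{subequations}

Introduce the effective costs $\theta_{ij}=\tau_{ij}(\beta-\kappa\lambda w_j)$ and the error signals
\[
\rho=Ax-a,\qquad \zeta=z-Tx,\qquad e=\beta\tau+p-\theta-\kappa A^\top\nu,\qquad f=\dot p-\kappa\lambda A^\top w .
\]
The first two come from the setup times and the last two from the feedback delays. All four are controlled by $\dot x$ and $v$, with no term proportional to $w$.

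\begin{lemma}\label{lem.errors}
Let $0\le t_1<t_2$ and let $\|\cdot\|$ be the norm of $L^2(t_1,t_2)$. There is a finite $B=B(t_1)$, independent of $t_2$, such that
\begin{align*}
\|\rho\|&\le h\sqrt k\,\|\dot x\|+B, & \|e\|&\le\kappa h\sqrt k\,(1+\lambda h)\|v\|+B,\\
\|\zeta\|&\le h^2\sqrt k\,\|\dot x\|+B, & \|f\|&\le\kappa\sqrt k\,(1+2\lambda h)\|v\|+B.
\end{align*}
\end{lemma}

\begin{proof}
Writing the increments of $x$ after time zero as integrals of $\dot x$ gives
\begin{subequations}\label{eq.conv}
\begin{align}
\rho_j(t)&=\sum_i\Big[\int_0^t\Pb(S_{ij}>u)\,\dot x_{ij}(t-u)\,du+O\big(\Pb(S_{ij}>t)\big)\Big],\\
\zeta_j(t)&=-\sum_i\Big[\int_0^t\E[S_{ij}-u]^+\,\dot x_{ij}(t-u)\,du+O\big(\E[S_{ij}-t]^+\big)\Big].
\end{align}
The two kernels are bounded, and their integrals are $\tau_{ij}\le h$ and $\E S_{ij}^2/2\le h^2$. Next, \eqref{eq.price} and $\dot\nu=v+\lambda w$ give, with $d=d_{ij}$,
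\begin{align}
e_{ij}(t)&=\kappa\int_0^{d}\big[\lambda(\tau_{ij}-u)\dot w_j(t-u)-v_j(t-u)\big]du,\label{eq.e}\\
f_{ij}(t)&=\kappa\Big[v_j(t-d)+\lambda(d-\tau_{ij})\dot w_j(t-d)-\lambda\int_0^d\dot w_j(t-u)\,du\Big].
\end{align}
\end{subequations}
Split $\dot x$, $v$ and $\dot w$ into their parts after and before $t_1$. The parts after $t_1$ give the stated main terms, by Young's convolution inequality, $|\dot w_j|\le|v_j|$, and the bound $k$ on the number of links at a pool. Let $B$ be the sum of the $L^2(t_1,\infty)$ norms of all other terms. It is finite because the kernels and the remainders are bounded and integrable.
\end{proof}

\subsection{Sensitivity to the capacities}

We will compare $x$ with the proximal step that a planner enforcing the capacities would take. The following bound has a constant that depends only on $n$, and this is why \eqref{eq.gains} does not involve $r$ or $c$. The argument is of a standard kind in parametric network flows; see \cite{gv}.

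\begin{lemma}\label{lem.sens}
If $\cF(c)$ and $\cF(c')$ are nonempty, then for every $b\in\R^{\cE}$,
\[
\big|\Pi_{\cF(c)}(b)-\Pi_{\cF(c')}(b)\big|\le\sqrt2\,n\,|c-c'| .
\]
\end{lemma}

\begin{proof}
Call the projections $x$ and $x'$. Their difference $\xi=x'-x$ is a flow on the bipartite graph $\cE$ that is conserved at every type. By flow decomposition, $\xi$ is a positive combination of vectors $\chi\in\{0,\pm1\}^{\cE}$ whose nonzero entries agree in sign with $\xi$. Each $\chi$ is a simple cycle, or a simple path from a pool $j$ with $(A\xi)_j<0$ to a pool $l$ with $(A\xi)_l>0$. In particular $\ip{\xi}{\chi}>0$.

For small $s>0$, both $x+s\chi$ and $x'-s\chi$ lie in $\Delta_r$. If they lay in $\cF(c)$ and $\cF(c')$ respectively, optimality would give $\ip{x-b}{\chi}\ge0\ge\ip{x'-b}{\chi}$, contradicting $\ip{\xi}{\chi}>0$. So there are no cycles, and each path has $(Ax)_l=c_l$ or $(Ax')_j=c'_j$. In the first case, the paths ending at $l$ have total weight $(A\xi)_l\le c'_l-c_l$. In the second, the paths starting at $j$ have total weight $-(A\xi)_j\le c_j-c'_j$. All the weights therefore add up to at most $\sum_j|c_j-c_j'|\le\sqrt n\,|c-c'|$. A simple path has fewer than $2n$ links, so $|\chi|\le\sqrt{2n}$ and the bound follows.
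\end{proof}

By \eqref{eq.x}, $x=\Pi_{\Delta_r}(y-\theta-e-\kappa A^\top\nu)$. By \eqref{eq.cs}, $Ax\le c+v+\rho$, with equality at every pool where $\nu_j>0$. These are the optimality conditions, with multiplier $\kappa\nu$, for
\begin{equation}\label{eq.kkt}
x=\Pi_{\cF(c+v+\rho)}(y-\theta-e).
\end{equation}
Set $\hat x=\Pi_{\cF(c)}(y-\theta)$ and $\delta=x-\hat x$. Since projections are nonexpansive, Lemma \ref{lem.sens} yields
\begin{equation}\label{eq.delta}
|\delta|\le|e|+\sqrt2\,n\,(|v|+|\rho|).
\end{equation}

\subsection{Lyapunov analysis}

Define the optimal value of the planner's step and the Lagrangian at the actual rates:
\[
M=\ip{\theta}{\hat x}+\tfrac12|\hat x-y|^2,\qquad
\Lambda=\ip{\theta}{x}+\tfrac12|x-y|^2+\kappa\ip{\nu}{Ax-c}.
\]
Our Lyapunov functional is $W=V+\frac{\lambda}{4k}Q$, where
\[
V=2M-\Lambda+\kappa\lambda\ip{w}{z}+\frac{\kappa\lambda}2|w|^2,\qquad Q=\ip{w}{Ax-c}.
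\]

\begin{proposition}\label{prop.diss}
There is $c_0>0$ such that, for all $0\le t_1<t_2$,
\begin{equation}\label{eq.diss}
W(t_2)+c_0\int_{t_1}^{t_2}\big(|v|^2+|\dot x|^2+|\dot y|^2\big)dt\le W(t_1)+CB(t_1)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The function $M$ is the minimum of $\ip{\theta}{x'}+\frac12|x'-y|^2$ over $x'\in\cF(c)$. It is continuously differentiable in $(\theta,y)$, and
\[
\dot M=\ip{\dot\theta}{\hat x}+\ip{y-\hat x}{\dot y}.
\]
By \eqref{eq.x}, $x(t)$ minimizes over $\Delta_r$ the linear function with coefficients $\theta+e+\kappa A^\top\nu+x-y$ frozen at time $t$. As $x(\cdot)$ stays in $\Delta_r$, this vector is orthogonal to $\dot x(t)$. Hence
\[
\dot\Lambda=\ip{\dot\theta}{x}+\ip{y-x}{\dot y}+\kappa\ip{v+\lambda w}{Ax-c}-\ip{e}{\dot x}.
\]
From \eqref{eq.setup} and \eqref{eq.facts},
\[
\frac{d}{dt}\Big[\ip{w}{z}+\tfrac12|w|^2\Big]=\ip{\dot w}{z}+\ip{w}{Ax-c}.
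\]
We combine these identities using $\ip{\dot\theta}{x'}=-\kappa\lambda\ip{\dot w}{Tx'}$ and $2\hat x-x=x-2\delta$. The terms in $\ip{w}{Ax-c}$ cancel, and the terms in $\dot\theta$ turn $z$ into $\zeta+2T\delta$. This second cancellation is the purpose of the term $-\lambda\tau_{ij}w_j$ in \eqref{eq.price}. We obtain
\begin{equation}\label{eq.Vdot}
\dot V=-\kappa|v|^2-\frac{|\dot y|^2}{\gamma}+2\ip{\delta}{\dot y}-\kappa\ip{v}{\rho}+\ip{e}{\dot x}+\kappa\lambda\ip{\dot w}{\zeta+2T\delta}.
\end{equation}

The term $Q$ supplies dissipation in $\dot x$. The projection in \eqref{eq.x} is firmly nonexpansive, so
\[
|\dot x|^2\le\ip{\dot x}{\dot y-\dot p}=\ip{\dot x}{\dot y-f}-\kappa\lambda\ip{w}{A\dot x}.
\]
Since $\dot Q=\ip{w}{A\dot x}+\ip{\dot w}{a-c+\rho}$, this and \eqref{eq.facts} give
\begin{equation}\label{eq.Qdot}
\kappa\lambda\dot Q\le-|\dot x|^2+\ip{\dot x}{\dot y-f}+\kappa\lambda\big(|v|^2+|v||\rho|\big).
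\end{equation}

Now take norms in $L^2(t_1,t_2)$ and put
\[
U=\|v\|,\qquad X=\frac{\|\dot x\|}{\kappa\sqrt k},\qquad Y=\frac{n\|\dot y\|}{\kappa}.
\]
By \eqref{eq.gains}, $\kappa kh\le1/8$ and $\lambda h\le1/32$. The operator norm of $T$ is at most $h\sqrt k$, so that of $2\lambda nT$ is at most $1/16$. Lemma \ref{lem.errors} and \eqref{eq.delta} give the following bounds, each up to an additive term $CB$:
\begin{gather*}
\|\rho\|\le\frac X8,\qquad \lambda\|\zeta\|\le\frac X{256},\qquad \sqrt k\,\|e\|\le0.13\,U,\\
\frac{\|f\|}{\kappa\sqrt k}\le\frac{17}{16}U,\qquad \frac{\|\delta\|}{n}\le1.6\,U+0.2\,X .
\end{gather*}
Integrate \eqref{eq.Vdot} and \eqref{eq.Qdot} and apply the Cauchy--Schwarz inequality. Up to additive terms $CB(U+X+Y)$, we get
\begin{align*}
\frac{V(t_2)-V(t_1)}{\kappa}&\le-0.9\,U^2-16\,Y^2+0.3\,UX+3.2\,UY+0.4\,XY,\\
\frac{\lambda\,[Q(t_2)-Q(t_1)]}{\kappa k}&\le0.25\,U^2-X^2+1.1\,UX+XY .
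\end{align*}
Adding a quarter of the second line to the first, with the same convention,
\[
\frac{W(t_2)-W(t_1)}{\kappa}\le-0.8375\,U^2-0.25\,X^2-16\,Y^2+0.575\,UX+3.2\,UY+0.65\,XY .
\]
The cross terms satisfy
\begin{gather*}
0.575\,UX\le0.5\,U^2+0.18\,X^2,\qquad 3.2\,UY\le0.32\,U^2+8\,Y^2,\\
0.65\,XY\le0.05\,X^2+3\,Y^2 .
\end{gather*}
The right-hand side is therefore at most $-(U^2+X^2+Y^2)/60$. Half of this quantity absorbs the additive terms at the cost of $CB^2$, which proves \eqref{eq.diss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
The signal $e$ is bounded by \eqref{eq.e}. Comparing $x$ with any $x'\in\Delta_r$ in \eqref{eq.x} gives
\begin{equation}\label{eq.compare}
\Lambda\le\ip{\theta}{x'}+\tfrac12|x'-y|^2+\kappa\ip{\nu}{Ax'-c}+\ip{e}{x'-x}.
\end{equation}
Take $x'=x^\circ$. Since $M\ge-C(1+|w|)$, we find
\[
W\ge\frac{\kappa\lambda}{2}|w|^2+\kappa\ip{\nu}{c-Ax^\circ}-C(1+|w|).
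\]
So $W$ is bounded below, and by \eqref{eq.diss} with $t_1=0$ it is bounded above. It follows that $w$ and $\nu$ are bounded and that $v,\dot w,\dot x,\dot y\in L^2(0,\infty)$. By Lemma \ref{lem.errors} and \eqref{eq.delta}, $\delta\in L^2(0,\infty)$ as well. A convolution of two $L^2$ functions vanishes at infinity, so \eqref{eq.conv} shows that $\rho,\zeta,e\to0$.

Fix $L>0$. As $t\to\infty$, the integrals of $|v|$ and $|\dot w|$ over $[t,t+L]$ tend to zero. Therefore
\[
\nu_j(t+L)-\nu_j(t)=\int_t^{t+L}(v_j+\lambda w_j)\,du=\lambda Lw_j(t)+o(1).
\]
The left side is bounded independently of $L$, and $L$ is arbitrary. Hence $w\to0$ and $\theta\to\beta\tau$.

The functions $x-y=\dot y/\gamma$ and $\delta$ belong to $L^2$. So do their derivatives, because $|\dot{\hat x}|\le|\dot y|+|\dot\theta|$. Both functions thus tend to zero. Every limit point $x^*$ of $x(t)$ then satisfies $x^*=\Pi_{\cF(c)}(x^*-\beta\tau)$, which means that $x^*\in\cX^*$. Consequently $\operatorname{dist}(x,\cX^*)\to0$, and $\sum_jz_j=\ip{\tau}{x}+\sum_j\zeta_j\to J^*$.

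Finally, $\min(q_j,c_j)=q_j-w_j$ gives
\[
\frac{d}{dt}(q-Ax)=-(q-Ax)+w-\rho-A\dot x .
\]
Here $w-\rho\to0$ and $A\dot x\in L^2$, so $q-Ax\to0$.
\end{proof}

\section{A numerical example}\label{sec.example}

We compare the equilibria of the three rules on the example of \cite{pg}, which can be done by hand. It has $c=(15,10)$, $r=(16,8)$, $\tau_{11}=\tau_{22}=1$ and $\tau_{12}=\tau_{21}=2$. The optimum is $x^*_{11}=15$, $x^*_{12}=1$, $x^*_{21}=0$, $x^*_{22}=8$, with $J^*=25$ and the unique multiplier $\pi^*=(1,0)$.

\begin{center}
\begin{tabular}{lcc}
\hline
Rule & Tasks in setup & Tasks waiting\\
\hline
Myopic, $\alpha=1$, $\epsilon\to0$ & $25$ & $15$\\
Proximal rule of \cite{pg}, $\tilde c=0.99\,c$ & $25.15$ & $0$\\
Rule \eqref{eq.rule} & $25$ & $0$\\
\hline
\end{tabular}
\end{center}

Suppose that each setup time is constant or exponential, and that the feedback delays are at most $2$. Then we may take $h=2$, $\kappa=1/32$, $\lambda=1/256$ and $\gamma=1/2048$, and the last row is approached exponentially fast. Theorem \ref{thm.main}(a) holds with the same gains for all demands and capacities with $r_1+r_2<c_1+c_2$.

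\section{Conclusion}\label{sec.concl}

Decentralized load balancing does not have to withhold capacity in order to clear its queues. For strictly feasible demand and gains satisfying \eqref{eq.gains}, proximal routing with a backlog-corrected price drives the setup cost to its minimum and the backlogs to zero, despite random setup times and constant feedback delays. The myopic rule also converges under such delays if its gain is small enough, but it does not remove waiting.

The bounds \eqref{eq.gains} are only sufficient, and we do not know whether their dependence on $n$ is needed. The best constant in \eqref{eq.quarter} lies between $1/4$ and $\pi/2$, and we have not determined it.

\begin{appendices}

\section{Proof of Theorem \ref{thm.myopic}}\label{app.myopic}

As in \cite{pg}, we follow the dual function along a trajectory. With delays it need not be monotone. We bound its losses by a Hellinger distance between past and present rates, and show that they are smaller than its gains.

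In this appendix $v_j=\dot\mu_j$. Almost everywhere, either $v_j=0$ or $a_j=c_j(1+v_j)$, so $-1\le v_j\le C$. Let $h_0$ be the maximum in \eqref{eq.quarter}, and define
\[
\ell_j(t)=\sum_ix_{ij}(t+d_{ij}),\qquad \psi_b(u)=\frac{u^2}{b+|u|},\qquad H(t)=\int_0^t\sum_j\ell_j\,\psi_4(v_j)\,du .
\]

\medskip\noindent\emph{Step 1: growth of the dual function.}
In the first term of $D(\alpha\mu(t))/\alpha$, replace $\mu_j(t)$ by $\mu_j(t-d_{ij})$. This changes the value by a bounded amount, and the derivative of the resulting expression is $\sum_{i,j}x_{ij}(t)v_j(t-d_{ij})-\ip{c}{v(t)}$. Integrating and shifting time on each link,
\[
\frac{D(\alpha\mu(t))}{\alpha}\ge\int_0^t\sum_j(\ell_j-c_j)v_j\,du-C .
\]
For scalars $\ell\ge0$, $c>0$, $v\ge-1$ and $a=c(1+v)$, expanding the squares verifies that
\[
(\ell-c)v+\frac43\big(\sqrt\ell-\sqrt a\big)^2-\frac{\ell v^2}{4+v}=\frac{\big(4\sqrt{\ell(1+v)}-(4+v)\sqrt c\big)^2}{3(4+v)}\ge0 .
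\]
The left side is also nonnegative when $v=0$ and $a\geq0$ is arbitrary. Since $v^2/(4+v)\geq\psi_4(v)$,
\begin{equation}\label{eq.gain}
\frac{D(\alpha\mu(t))}{\alpha}\ge H(t)-\frac43\int_0^t\sum_j\big(\sqrt{\ell_j}-\sqrt{a_j}\big)^2du-C .
\end{equation}

\medskip\noindent\emph{Step 2: variation of one rate.}
Differentiating \eqref{eq.myopic} gives $\dot x_{ij}=\sigma x_{ij}\omega_{ij}$, where
\[
\omega_{ij}(t)=\bar v_i(t)-v_j(t-d_{ij}),\qquad \bar v_i(t)=\sum_l\frac{x_{il}(t)}{r_i}\,v_l(t-d_{il}).
\]
Fix a link and drop its indices. We claim that for $0\le L\le t$,
\begin{equation}\label{eq.path}
\big(\sqrt{x(t)}-\sqrt{x(t-L)}\big)^2\le(1+2\sigma L)K,\qquad K:=\sigma\int_{t-L}^tx\,\psi_2(\omega)\,du .
\end{equation}
Let $x_-\le x_+$ be the two endpoint values; we may assume that they differ. Let $P$ be the integral of $|\dot x|$ over the times in $[t-L,t]$ at which $x\le x_+$, so that $P\ge x_+-x_-$. The Cauchy--Schwarz inequality on this set of times gives $P^2\le K(2\sigma Lx_++P)$. As $P^2/(2\sigma Lx_++P)$ increases with $P$,
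\[
K\ge\frac{(x_+-x_-)^2}{2\sigma Lx_++x_+-x_-}\ge\frac{(x_+-x_-)^2}{(1+2\sigma L)x_+}\ge\frac{(\sqrt{x_+}-\sqrt{x_-})^2}{1+2\sigma L},
\]
which proves \eqref{eq.path}.

\medskip\noindent\emph{Step 3: removing the mean.}
We use an inequality of von Bahr--Esseen type \cite{vbe}. The function $\psi_2''(u)=8/(2+|u|)^3$ is even and decreasing in $|u|$. Its integral over any interval of length $s$ is therefore at most $2\psi_2'(s/2)$. Integrating once more, for all real $b$ and $u$,
\[
\psi_2(b-u)\le\psi_2(b)-\psi_2'(b)u+4\psi_2(u/2)=\psi_2(b)-\psi_2'(b)u+2\psi_4(u).
\]
Take $b=\bar v_i(t)$ and $u=v_j(t-d_{ij})$, and average over $j$ with weights $x_{ij}/r_i$. Convexity gives $\psi_2(b)\le b\psi_2'(b)$, so
\begin{equation}\label{eq.center}
\sum_jx_{ij}(t)\,\psi_2(\omega_{ij}(t))\le2\sum_jx_{ij}(t)\,\psi_4(v_j(t-d_{ij})).
\end{equation}

\medskip\noindent\emph{Step 4: the total loss.}
The reverse triangle inequality in $L^2$ gives
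\[
\big(\sqrt{\ell_j(u)}-\sqrt{a_j(u)}\big)^2\le\sum_i\E\Big(\sqrt{x_{ij}(u+d_{ij})}-\sqrt{x_{ij}(u-S_{ij})}\Big)^2 .
\]
Integrate over $u\in[0,t]$. The times $u<S_{ij}$ contribute at most $C\tau_{ij}$. For the other times we use \eqref{eq.path} with $L=S_{ij}+d_{ij}$. Exchanging the integrals produces the factor $\E[\sigma L(1+2\sigma L)]\le\sigma h_0+2\sigma^2h_0^2$. After summing over links, applying \eqref{eq.center} and shifting time, we obtain
\[
\int_0^t\sum_j\big(\sqrt{\ell_j}-\sqrt{a_j}\big)^2du\le2\big(\sigma h_0+2\sigma^2h_0^2\big)H(t)+C .
\]
Since $\sigma h_0<1/4$, the number $\vartheta=1-\frac83(\sigma h_0+2\sigma^2h_0^2)$ is positive, and \eqref{eq.gain} becomes
\[
D(\alpha\mu(t))/\alpha\ge\vartheta H(t)-C .
\]

\medskip\noindent\emph{Step 5: convergence.}
By the last inequality and \eqref{eq.coercive}, both $\mu$ and $H$ are bounded. The rates \eqref{eq.myopic} are then bounded away from zero, so $v\in L^2(0,\infty)$. In particular, $\mu(t+u)-\mu(t)\to0$ uniformly for bounded $u$.

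Let $\mu(t_N)\to\bar\mu$ with $t_N\to\infty$, and let $\bar x$ be the rates \eqref{eq.myopic} for the constant signal $\bar\mu$. By dominated convergence, $a(t_N+u)\to A\bar x$ for each $u$. If $(A\bar x)_j>c_j$, then $q_j$ would have arbitrarily large increments, contrary to its boundedness. So $A\bar x\le c$. If $\bar\mu_j>0$, then
\[
\frac{(A\bar x)_j}{c_j}-1=\lim_{N\to\infty}\big[\mu_j(t_N+1)-\mu_j(t_N)\big]=0 .
\]
As $\nabla D(\alpha\bar\mu)=A\bar x-c$, these conditions say that $\alpha\bar\mu$ maximizes $D$ over $\R_+^n$. Hence $\mu\to\pi^\epsilon/\alpha$ and $x\to x^\epsilon$. The limit of $q$ follows from $\dot q_j=-q_j+a_j+c_j\mu_j$. \qed

\section{Proof of Theorem \ref{thm.main}(b)}\label{app.exp}

We return to the notation of Section \ref{sec.prox}. Put $\nu^*=\beta\pi^*/\kappa$ and
\begin{gather*}
\cD=|v|^2+|\dot x|^2+|\dot y|^2+|w|^2,\qquad R(t)=e^{-\eta t}+\int_0^te^{-\eta(t-u)}\cD(u)\,du,\\
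\Xi_0=|v|+|\dot y|+|\rho|+|\zeta|+|e|,\qquad \Xi=\Xi_0+|w| .
\end{gather*}
We will bound $G(t):=\int_t^\infty\cD\,du$ by a multiple of $\cD(t)+R(t)$.

\medskip\noindent\emph{Step 1: the memory terms.}
Under the moment assumption, all kernels and remainders in \eqref{eq.conv} decay exponentially at rate $\eta$ or faster. By the Cauchy--Schwarz inequality, the remainders and the integrals over times before $t_1$ contribute at most $Ce^{-\eta(t-t_1)}R(t_1)^{1/2}$ at any time $t\ge t_1$. The pure delays in $f$ contribute to $B(t_1)$ at most a multiple of the $L^2$ norm of $v$ over $[t_1-\max d_{ij},t_1]$. Thus
\begin{equation}\label{eq.memory}
B^2+|\rho|^2+|\zeta|^2+|e|^2\le CR,\qquad\text{and so}\qquad \Xi^2\le C(\cD+R).
\end{equation}

\medskip\noindent\emph{Step 2: distance to the optimum.}
We use the following theorem of Robinson \cite{rob}. Let $\Gamma$ be a set-valued map between Euclidean spaces whose graph is a finite union of convex polyhedra, and fix $b_0$. Then for all $b$ near $b_0$, every point of $\Gamma(b)$ lies within distance $C|b-b_0|$ of $\Gamma(b_0)$.

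By complementary slackness, this applies to the map that sends the costs and capacities of \eqref{eq.lp} to its optimal pairs of rates and multipliers. By \eqref{eq.kkt}, $(x,\kappa\nu)$ is such a pair for the costs $\theta+e+x-y$ and the capacities $c+v+\rho$. These data are within $C\Xi$ of $(\beta\tau,c)$. If $\tilde x(t)$ is the point of $\cX^*$ nearest to $x(t)$, it follows that
\begin{equation}\label{eq.eb}
|x-\tilde x|+|\nu-\nu^*|\le C\Xi
\end{equation}
whenever $\Xi$ is small. Since $x$ and $\nu$ are bounded, \eqref{eq.eb} holds for all values of $\Xi$ after increasing $C$.

\medskip\noindent\emph{Step 3: bounds on $W$.}
Using $\tilde x$ as a trial point in the minimum that defines $M$,
\[
M\le\beta J^*-\kappa\lambda\ip{w}{T\tilde x}+C\Xi^2 .
\]
Since $\beta\ip{\tau}{x}+\kappa\ip{\nu^*}{Ax-c}\ge\beta J^*$, we also have
\[
\Lambda\ge\beta J^*-\kappa\lambda\ip{w}{Tx}+\kappa\ip{\nu-\nu^*}{Ax-c}.
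\]
If $\nu_j>0$, then $(Ax-c)_j=v_j+\rho_j$. If $\nu_j^*>0$, then $(Ax-c)_j=(A(x-\tilde x))_j$. Otherwise $\nu_j-\nu_j^*=0$. So the last inner product is $O(\Xi^2)$. The quantities $\ip{w}{z+Tx-2T\tilde x}$ and $Q=\ip{w}{v+\rho}$ are also $O(\Xi^2)$. Therefore
\[
W\le\beta J^*+C\Xi^2 .
\]
In the other direction, \eqref{eq.compare} with $x'=\hat x$ gives $\Lambda\le M+C|e|$, and $M\ge\beta J^*-C|w|$. As $e,w\to0$, we get $\liminf_{t\to\infty}W\ge\beta J^*$. Letting $t_2\to\infty$ in \eqref{eq.diss} and using \eqref{eq.memory}, we obtain for almost every $t$
\begin{equation}\label{eq.tail}
\int_t^\infty\big(|v|^2+|\dot x|^2+|\dot y|^2\big)du\le C\big(\cD(t)+R(t)\big).
\end{equation}
By Lemma \ref{lem.errors}, a bound of the same form holds for $\int_t^\infty\Xi_0^2\,du$.

\medskip\noindent\emph{Step 4: the backlog.}
From $\dot\nu=v+\lambda w$, $|\dot w|\le|v|$ and \eqref{eq.eb},
\[
\frac d{dt}\ip{\nu-\nu^*}{w}\ge\lambda|w|^2-C\Xi|v|\ge\frac\lambda2|w|^2-C\Xi_0^2 .
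\]
The inner product is $O(\Xi^2)$ and tends to zero by part (a). Integration thus gives
\[
\int_t^\infty|w|^2du\le C\Xi(t)^2+C\int_t^\infty\Xi_0^2\,du\le C\big(\cD(t)+R(t)\big).
\]

\medskip\noindent\emph{Step 5: exponential decay.}
Together with \eqref{eq.tail}, this shows that $G$ is finite and $G\le C(\cD+R)$ almost everywhere. Since $\dot G=-\cD$ and $\dot R=\cD-\eta R$, there is $\eta'>0$ such that
\[
\frac d{dt}(2G+R)=-\cD-\eta R\le-\eta'(2G+R).
\]
So $G$ and $R$ decay exponentially. By the Cauchy--Schwarz inequality on unit intervals, so does $\int_t^\infty\sqrt{\cD}\,du$. The derivatives of $x$, $w$ and $\nu$ are bounded by $C\sqrt{\cD}$, so these functions converge exponentially fast. Their limits are some $x^*\in\cX^*$, zero and $\nu^*$, by part (a), \eqref{eq.eb} and $\Xi\in L^2$. The statements for $z$ and $q$ follow from \eqref{eq.memory}, $z=Tx+\zeta$ and $\dot q=-q+Ax-\rho+w$. \qed

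\end{appendices}

\begin{thebibliography}{99}

\bibitem{abe}
K.~Abe and T.~Phung-Duc, ``Load balancing in parallel infinite-server queues with action delay via phase representation,'' arXiv:2607.27976, 2026.

\bibitem{rem}
S.~Athuraliya, V.~H. Li, S.~H. Low, and Q.~Yin, ``REM: Active queue management,'' \emph{IEEE Network}, vol.~15, no.~3, pp.~48--53, 2001.

\bibitem{dgd}
S.~R. Balseiro, V.~S. Mirrokni, and B.~Wydrowski, ``Load balancing with network latencies via distributed gradient descent,'' arXiv:2504.10693, 2025.

\bibitem{dlb}
S.~R. Balseiro, B.~Wydrowski, et al., ``DLB: Distributed load balancing at scale for generative AI inference,'' arXiv:2609.21079, 2026.

\bibitem{gp}
D.~Goldsztajn and F.~Paganini, ``Proximal regularization for the saddle point gradient dynamics,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~9, pp.~4385--4392, 2021.

\bibitem{gv}
F.~Granot and A.~F. Veinott, Jr., ``Substitutes, complements and ripples in network flows,'' \emph{Mathematics of Operations Research}, vol.~10, no.~3, pp.~471--497, 1985.

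\bibitem{nus}
R.~D. Nussbaum, ``Periodic solutions of some nonlinear autonomous functional differential equations,'' \emph{Annali di Matematica Pura ed Applicata}, vol.~101, pp.~263--306, 1974.

\bibitem{pag}
F.~Paganini, ``A global stability result in network flow control,'' \emph{Systems \& Control Letters}, vol.~46, no.~3, pp.~165--172, 2002.

\bibitem{pg}
F.~Paganini and D.~Goldsztajn, ``Dynamic load balancing for cloud systems under heterogeneous setup delays,'' arXiv:2505.03596, 2025.

\bibitem{prw}
J.~Pender, R.~H. Rand, and E.~Wesson, ``Queues with choice via delay differential equations,'' \emph{International Journal of Bifurcation and Chaos}, vol.~27, no.~4, 1730016, 2017.

\bibitem{rob}
S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Mathematical Programming Study}, vol.~14, pp.~206--214, 1981.

\bibitem{vbe}
B.~von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Annals of Mathematical Statistics}, vol.~36, no.~1, pp.~299--303, 1965.

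\bibitem{zl}
J.~Zhang and Z.-Q. Luo, ``A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization,'' arXiv:2006.16440, 2020.

\end{thebibliography}

\end{document}
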